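# Recovering the Bayes Posterior of a Diffusion Drift from Contaminated Data: A Sharp Sampling Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Bayesian inference usually replaces the likelihood by a robust loss and accepts some bias under contamination. We show that for the drift of a diffusion sampled at high frequency no such sacrifice is needed, and we determine when. The process has a known constant diffusion matrix, any dimension, and a bounded drift that is Hölder of order $s\le 1$. It is observed at $n$ times spaced $h\to0$ apart. Each observation is replaced, independently with a fixed probability $\varepsilon\in(0,1/2)$, by an arbitrary value that may depend on the whole path.

From these data we construct a path whose law is within $C\rho_n^{1/2}$ of the law of the clean continuous record in total variation, where $\rho_n=nh^{(2s+2)/(s+2)}$. For every prior on the drift class, the ordinary posterior computed from this path is, on average, equally close to the posterior based on the clean record. Exponential convergence results for the clean posterior carry over with the same exponent. No procedure has these approximation properties unless $\rho_n\to0$. For Lipschitz drifts the threshold is $nh^{4/3}\to0$.

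For scalar diffusions, the threshold for posterior recovery extends to $s\le2$, and $nh^2\to0$ suffices in regular ergodic parametric models. In contrast, the density power divergence posterior has breakdown point zero for the mean of an Ornstein–Uhlenbeck process.

## 1 Introduction

A few bad observations can ruin a Bayesian analysis, especially when the prior is weak. A popular remedy is to replace the log-likelihood by a robust loss [6, 12, 21]. The resulting pseudo-posterior resists outliers, but it is no longer the conditional distribution in the original model, and it is often less efficient. For independent and identically distributed data, some loss is unavoidable. If a fraction $\varepsilon$ of the sample is arbitrary, distinct parameters can generate the same contaminated law, so a bias remains at every sample size [8, 14].

Dependent data offer something more, because the neighbours of an observation say where it should have been. This raises a more ambitious question. Can one recover, from data with a fixed fraction of outliers, the posterior that one would have obtained from clean data? We answer this question for the drift of a diffusion.

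### 1.1 Background: the $R^{(\alpha)}$-posterior for diffusions

Ghosh, Majumder and Basu [13] extend the $R^{(\alpha)}$-posterior of [12], built on the density power divergence [5], to general parametric models. They seek robustness together with a conditional probability interpretation and exponential convergence in the sense of Barron [4]. In their Example 2.5 they write down the $R^{(\alpha)}$-posterior of a discretely observed diffusion and leave its study open.

Minimum divergence estimators for this model are studied in [3, 18, 23]. Eguchi and Masuda [10] prove robustness of volatility estimators against finitely many jumps and spikes. We know of no earlier guarantee for the drift under a fixed fraction of arbitrary outliers.

For clean data, discrete and continuous observation are known to be asymptotically equivalent in the sense of Le Cam [17] in several diffusion models, typically when $nh^2\to0$ in the ergodic case [9, 11, 22]. The closest result on robust equivalence is that of Cai and Zhou [7], who use local medians in regression with independent heavy-tailed errors. Our outliers need not be centred, independent, or unrelated to the signal.

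### 1.2 The Contribution of This Paper

Write $T=nh$ and $\rho_n=Th^{s/(s+2)}$. The diffusion coefficient is known throughout, and outliers occur at independent random times.

- We show that the $R^{(\alpha)}$-posterior of an Ornstein–Uhlenbeck mean converges to the boundary of the parameter space under an arbitrarily small fraction of vanishingly small outliers (Proposition 2.1).

- For bounded Hölder drifts of order $s\le1$ in any dimension, and any $\varepsilon<1/2$, we construct a *restored path* that can stand in for the clean record when $\rho_n\to0$ (Theorem 3.1). The construction depends on neither the prior nor $\varepsilon$. No ergodicity or reversibility is assumed.

- The ordinary posterior given the restored path inherits every exponential convergence statement about the clean posterior, with the same exponent (Corollary 3.2).

- We prove that $\rho_n\to0$ is necessary for any method (Theorems 3.3 and 3.4). The exponent $s/(s+2)$ is caused by the outliers, and is the same for every fixed $\varepsilon\in(0,1/2)$.

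- For scalar diffusions we give an additive pseudo-likelihood that recovers the posterior up to the same threshold for all $s\le2$ (Theorem 4.1). In regular ergodic parametric models it contracts at the rate $T^{-1/2}+h^{1/2}$, which cannot be improved in general (Theorem 4.2).

All proofs are given in the Supplementary Material.

## 2 A general form of the restored posterior

### 2.1 The model and its contamination

Let $X$ solve, in $\mathbb R^d$,
$$dX_t=a(X_t)\,dt+dW_t,\qquad X_0=0,\qquad 0\le t\le T=nh. \tag{1}$$
We assume throughout that $h=h_n\to0$ and $T\ge1$. A known nonsingular constant diffusion matrix reduces to (1) by a linear map. A known smooth positive scalar coefficient $b(x)$ reduces to (1) by the map $x\mapsto\int_0^x b^{-1}$.

For $0<s\le1$, let $\mathcal A_s(L)$ be the class of drifts with $|a|\le L$ and $|a(x)-a(y)|\le L|x-y|^s$. For $d=1$ and $1<s\le2$, let it be the class with $|a|,|a'|\le L$ and $|a'(x)-a'(y)|\le L|x-y|^{s-1}$.

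The law $P_a$ of the path has density
$$\Lambda_a(x)=\exp\Big\{\int_0^Ta(x_t)\cdot dx_t-\frac12\int_0^T|a(x_t)|^2dt\Big\}$$
with respect to Wiener measure $P_0$. For a prior $\pi$, the posterior given a path $x$ is $\pi(da\mid x)\propto\Lambda_a(x)\pi(da)$. We call $\pi(\cdot\mid X)$ the *oracle posterior*. We write $\mathcal L(\cdot)$ for a law and $\|P-Q\|=\sup_A|P(A)-Q(A)|$.

**Definition 2.1.** A sequence $Y=(Y_1,\dots,Y_n)$ is an *$\varepsilon$-contamination* of $X$ if there are independent Bernoulli$(\varepsilon)$ flags $J_1,\dots,J_n$, independent of $X$, such that $Y_i=X_{ih}$ whenever $J_i=0$.

The flagged values are unrestricted. They may depend on $a$, on all the flags, and on the past and future of $X$. This is a replacement outlier model in the sense of Martin and Yohai [20]. Only $Y$ is observed, and we put $Y_0=0$.

### 2.2 Breakdown of the $R^{(\alpha)}$-posterior

Take $d=1$ and $a(x)=\mu-x$, with $\mu\in[\mu_-,\mu_+]$. Up to terms free of $\mu$, the $\alpha$-likelihood of [13, Example 2.5] is
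$$q^{(\alpha)}(\mu)=\frac{1}{\alpha(2\pi h)^{\alpha/2}}\sum_{i=1}^ne^{-\alpha r_i(\mu)^2/2},\qquad r_i(\mu)=\frac{Y_i-Y_{i-1}-h(\mu-Y_{i-1})}{\sqrt h}.$$
The $R^{(\alpha)}$-posterior is proportional to $e^{q^{(\alpha)}}\pi$.

**Proposition 2.1.** *Fix $\alpha>0$, $\varepsilon\in(0,1)$, and a prior with a continuous positive density. Let each flagged observation be $Y_i=X_{(i-1)h}+\{h/(1+\alpha)\}^{1/2}$. Then, whatever the true $\mu$, the $R^{(\alpha)}$-posterior converges weakly in probability to the point mass at $\mu_+$. The maximizer of $q^{(\alpha)}$ equals $\mu_+$ with probability tending to one.*

Such an outlier creates two increments that cancel. Downweighting them separately destroys the cancellation. We therefore repair the observations before forming any increments.

### 2.3 The restored path

The construction has two steps.

**Step 1: a multiscale median.** Work one coordinate at a time, and put $Y_i=0$ for $i\le0$. For $l\ge0$, let $M_l(i)$ be the median of $Y_{i-2^l+1},\dots,Y_i$. Following Lepski's principle [19], let $\hat\jmath(i)$ be the smallest $j\ge0$ such that
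$$|M_j(i)-M_l(i)|\le2^l\sqrt h\qquad\text{for all }l>j.$$
Such a $j$ exists because $M_l(i)=0$ for large $l$. Put $Z_t=M_{\hat\jmath(i)}(i)$ for $ih\le t<(i+1)h$.

**Lemma 2.2.** *Let $\varepsilon<1/2$ and $G=\{\sup_{t\le T}|a(X_t)|\le1/(2\sqrt h)\}$. For every $q\ge1$ and every $\varepsilon$-contamination,*
$$\sup_{t\le T}E\big[|Z_t-X_t|^q1_G\big]\le C(q,d,\varepsilon)\,h^{q/2}.$$

The error $Z-X$ is small, but an adversary can correlate it with the increments of $X$. The second step hides it in noise.

**Step 2: a noisy tracker.** Let $\kappa=h^{-1/(s+2)}$. Generate $\xi\sim N(0,\kappa^{-1}I_d)$ and a Brownian motion $\widetilde W$, independent of each other and of everything else. The *restored path* is the solution of
$$d\widehat X_t=\kappa\,(Z_t+\xi-\widehat X_t)\,dt+d\widetilde W_t,\qquad \widehat X_0=0. \tag{2}$$
The *restored posterior* is $\pi(\cdot\mid\widehat X)$. It is computed with the ordinary likelihood of model (1).

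The reason for the form of (2) is that a Brownian motion tracked in this way yields another Brownian motion. This is the filtering identity behind inconspicuous trading in Kyle's model [2, 16]. Exponentially filtered data have also been used for drift estimation in multiscale models [1]. What we need, and prove, is that (2) also preserves the likelihood of an unknown nonlinear drift.

## 3 Recovery and Exponential Convergence under the General Set-up

### 3.1 Recovery of the record and of the posterior

**Theorem 3.1.** *Let $d\ge1$, $0<s\le1$ and $\varepsilon<1/2$. There is a constant $C=C(d,s,L,\varepsilon)$ such that the following hold for all sufficiently small $h$.*

*(a) For every $a\in\mathcal A_s(L)$ and every $\varepsilon$-contamination,*
$$\|\mathcal L(\widehat X)-P_a\|\le C\rho_n^{1/2}.$$

*(b) Let $\pi$ be any prior on $\mathcal A_s(L)$. Let $a\sim\pi$, and allow the contamination to depend on $a$. Then*
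$$E\,\|\pi(\cdot\mid\widehat X)-\pi(\cdot\mid X)\|\le C\rho_n^{1/2}.$$

Part (a) compares sampling distributions. Part (b) compares the two posteriors for the same realization of $X$. Since (a) applies to every functional of the path, we obtain the following at once.

**Corollary 3.2 (Exponential convergence).** *In the setting of Theorem 3.1, let the true drift lie in $\mathcal A_s(L)$. Let $\pi_n$ be any priors, possibly improper or not supported on $\mathcal A_s(L)$, whose posteriors are defined for $P_0$-almost every path. For all measurable sets $A_n$ and all $r>0$,*
$$\Big|P\big\{\pi_n(A_n^c\mid\widehat X)<e^{-rT}\big\}-P\big\{\pi_n(A_n^c\mid X)<e^{-rT}\big\}\Big|\le C\rho_n^{1/2}.$$

Thus, when $\rho_n\to0$, the restored posterior is exponentially consistent in probability exactly when the oracle posterior is, and with the same $r$. Contraction rates, Bernstein–von Mises theorems and coverage statements that hold in probability for the continuous record transfer in the same way, whenever the true drift lies in the class. Examples are the results for periodic drifts in [24].

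**Remark 3.1.** Boundedness of the drift can be relaxed. If $a$ satisfies only the Hölder condition, then for $1\le B\le\kappa^{1/2}$ the bound in (a) holds in the form
$$C(\rho_n+B^2/\kappa)^{1/2}+2P_a\Big\{\sup_{t\le T}|a(X_t)|>B\Big\}.$$
With $B=\kappa^{1/4}$, this covers the Ornstein–Uhlenbeck process.

### 3.2 The threshold is necessary

**Theorem 3.3.** *Let $0<\varepsilon<1$, and let either $0<s\le1$, or $d=1$ and $0<s\le2$. Suppose that $\liminf\rho_n>0$. Then there are drifts $a_n\in\mathcal A_s(L)$, and $\varepsilon$-contaminations $Y^0$ of $P_0$ and $Y^1$ of $P_{a_n}$, such that*
$$\liminf_n\big\{\|P_0-P_{a_n}\|-\|\mathcal L(Y^0)-\mathcal L(Y^1)\|\big\}>0.$$
*If $\rho_n\to\infty$, they can be chosen so that the first distance tends to $1$ and the second to $0$. Both statements remain true when the records $P_0,P_{a_n}$ are replaced by the laws of the clean samples $(X_{ih})_{i\le n}$.*

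The exponent arises as follows. A drift of height $w^s$ that oscillates on the spatial scale $w$ displaces the path by about $w^{s+2}$ during the time $w^2$. Outliers can conceal a displacement of order $\varepsilon\sqrt h$. So they can conceal the oscillation when $w^{s+2}\asymp\sqrt h$, at which point it carries information $Tw^{2s}\asymp\rho_n$.

To state the resulting equivalence, define
$$\delta_n=\inf_K\ \sup_{a\in\mathcal A_s(L)}\ \sup_Y\ \|K\mathcal L(Y)-P_a\|,\qquad R_n=\sup_\pi\ \inf_{\widehat\Pi}\ \sup_Y\ E\,\|\widehat\Pi-\pi(\cdot\mid X)\|.$$
Here $K$ ranges over Markov kernels and $Y$ over $\varepsilon$-contaminations. In $R_n$, the prior $\pi$ is on $\mathcal A_s(L)$, the drift is drawn from $\pi$, and $\widehat\Pi$ is any possibly randomized probability measure computed from $Y$. The number $\delta_n$ is the Le Cam deficiency of the contaminated sample relative to the clean record, with the contamination treated as a nuisance parameter.

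**Theorem 3.4.** *For $d\ge1$, $0<s\le1$ and $0<\varepsilon<1/2$,*
$$\delta_n\to0\iff R_n\to0\iff nh^{(2s+2)/(s+2)}\to0.$$

**Remark 3.2.** The restriction $\varepsilon<1/2$ cannot be removed. Take independent paths with two different drifts, and report one of them at each time by tossing a fair coin. The result is a $\tfrac12$-contamination of either path.

## 4 Application: Scalar Diffusions

### 4.1 An additive pseudo-likelihood

Let $d=1$. For a differentiable drift $a$, put $A_a(x)=\int_0^xa$ and $V_a=(a'+a^2)/2$. Itô's formula gives the familiar representation [15, 25]
$$\log\Lambda_a(X)=A_a(X_T)-\int_0^TV_a(X_t)\,dt.$$
It contains no increments, so we may substitute $Z$ for $X$:
$$q(a)=A_a(Z_T)-h\sum_{i=0}^{n-1}V_a(Z_{ih}). \tag{3}$$
For $a\in\mathcal A_s(L)$, let $\bar a$ be the convolution of $a$ with the $N(0,w^2)$ density, where $w=h^{1/(2s+4)}$. Define $\widehat\Pi(da)\propto e^{q(\bar a)}\pi(da)$.

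**Theorem 4.1.** *Let $d=1$, $0<s\le2$ and $0<\varepsilon<1/2$. For small $h$, every prior on $\mathcal A_s(L)$ and every $\varepsilon$-contamination,*
$$E\|\widehat\Pi-\pi(\cdot\mid X)\|\le C\rho_n^{1/2}.$$
*Consequently $R_n\to0$ if and only if $\rho_n\to0$.*

### 4.2 Parametric models

Let $a=a(x,\mu)$, where $\mu$ lies in a compact convex set $\Theta\subset\mathbb R^p$ and the true value $\mu_0$ is interior. We assume the following.

**(P1)** The drift is Lipschitz in $x$. Its partial derivatives of order at most two in $x$ and at most two in $\mu$ are continuous and grow polynomially in $x$, uniformly in $\mu$.

**(P2)** Under $\mu_0$, the process is ergodic with invariant law $\nu$, and $\sup_tE|X_t|^q<\infty$ for all $q$.

**(P3)** For some $c>0$ and all $\mu$, we have $\int\{a(x,\mu)-a(x,\mu_0)\}^2\nu(dx)\ge c|\mu-\mu_0|^2$.

Let the prior have a continuous positive density on $\Theta$. Put $\widehat\Pi(d\mu)\propto e^{q(a(\cdot,\mu))}\pi(d\mu)$, with no smoothing.

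**Theorem 4.2.** *Assume (P1)–(P3), $0<\varepsilon<1/2$, $T\to\infty$, and $nh^k\to0$ for some $k$. Parts (a) and (b) hold under any sequence of $\varepsilon$-contaminations.*

*(a) There are constants $c,C>0$ and variables $M_n=O_P(1)$ such that, with probability tending to one,*
$$\widehat\Pi(|\mu-\mu_0|>r)\le Ce^{-cTr^2}\qquad\text{for all }r\ge M_n\,(T^{-1/2}+h^{1/2}).$$

*(b) If $nh^2\to0$, then $\|\widehat\Pi-\pi(\cdot\mid X)\|\to0$ in probability.*

*(c) Let $a(x,\mu)=\mu-x$. There is an absolute constant $c_0>0$ such that any two parameter values at distance at most $c_0\varepsilon\sqrt h$ have $\varepsilon$-contaminations with the same law. Hence the rate in (a) is minimax in this model. If $nh^2\not\to0$, no procedure satisfies the conclusion of (b) along all parameter sequences $\mu_0+O(T^{-1/2})$.*

## 5 Concluding Remark

For the drift of a densely sampled diffusion, robustness is compatible with ordinary Bayesian inference. One restores the path and then uses the original model, prior and algorithm. Both restoration steps run online, and (2) can be simulated exactly, since it is an Ornstein–Uhlenbeck equation on each sampling interval. The cost of contamination is a requirement of denser sampling, and Theorem 3.4 identifies that requirement exactly.

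Our results assume a known diffusion coefficient and randomly placed outliers. We have not determined the sharp dependence on $\varepsilon$ as $\varepsilon\to0$. The threshold for $s>2$, and for $s>1$ when $d\ge2$, also remains open.

---

# Supplementary Material

We write $\mathrm{KL}$ for Kullback–Leibler divergence. We use Pinsker's inequality $\|P-Q\|^2\le\mathrm{KL}(P,Q)/2$. We also use Girsanov's formula: for two equations with the same Brownian noise, the divergence is half the expected integrated squared difference of the drifts. Constants $c,C$ may change from line to line.

## A Proofs of the Results of Section 2

### A.1 Proof of Proposition 2.1

Put $\gamma=(1+\alpha)^{-1/2}$ and $\psi(r)=re^{-\alpha r^2/2}$. Then
$$\frac{d}{d\mu}q^{(\alpha)}(\mu)=(2\pi h)^{-\alpha/2}\sqrt h\,\sum_{i=1}^n\psi(r_i(\mu)).$$
Let $r_i^\circ$ be $(Y_i-Y_{i-1})/\sqrt h$ computed with $W$ in place of $X$. The process $X$ has bounded second moments, so $E\sup_\mu|r_i(\mu)-r_i^\circ|\le C\sqrt h$.

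For $i\ge2$, the sequence $r_i^\circ$ is stationary and finitely dependent, and its law does not depend on $h$. Let $N$ be standard normal. According as $(J_{i-1},J_i)$ equals $(0,0)$, $(1,1)$, $(0,1)$ or $(1,0)$, the variable $r_i^\circ$ is distributed as $N$, $N$, $\gamma$ or $\sqrt2N-\gamma$. Since $\psi$ is odd,
$$m:=E\psi(r_i^\circ)=\varepsilon(1-\varepsilon)\,\gamma\Big\{e^{-\alpha\gamma^2/2}-(1+2\alpha)^{-3/2}e^{-\alpha\gamma^2/(2+4\alpha)}\Big\}.$$
This is positive, because $\alpha^2\gamma^2/(1+2\alpha)<\alpha/(1+\alpha)<\tfrac32\log(1+2\alpha)$.

The function $\psi$ is bounded and Lipschitz. Hence, with probability tending to one, the derivative of $q^{(\alpha)}$ exceeds
$$\omega_n=(2\pi h)^{-\alpha/2}\,n\sqrt h\;m/2$$
throughout $[\mu_-,\mu_+]$. On this event the maximizer is $\mu_+$, and the posterior mass of $[\mu_-,\mu_+-\eta]$ is at most $C\eta^{-1}e^{-\omega_n\eta/2}$. Finally $\omega_n\to\infty$, since $n\sqrt h=T/\sqrt h$. $\square$

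### A.2 Proof of Lemma 2.2

Fix a coordinate and an index $i$. Put $X_t=0$ for $t\le0$, and regard indices $\le0$ as unflagged. Call level $l$ *regular* if both of the following hold:

- fewer than half of the indices $i-2^l+1,\dots,i$ are flagged;
- the oscillation of $X$ on $[(i-2^l)h,ih]$ is at most $2^l\sqrt h$.

At a regular level, $M_l(i)$ lies in the range of $X$ over that interval.

On $G$, the drift contributes at most $2^{l-1}\sqrt h$ to the oscillation. Hoeffding's inequality and the Gaussian maximal inequality therefore give
$$P(G,\ \text{level }l\text{ is not regular})\le Ce^{-c2^l}.$$
Let $N$ be the smallest $j$ such that all levels $l\ge j$ are regular. Then $P(G,\,N>j)\le Ce^{-c2^j}$.

For $l>N$, both $M_N(i)$ and $M_l(i)$ lie in the range of $X$ over the interval of level $l$. So they differ by at most $2^l\sqrt h$, and $\hat\jmath(i)\le N$. By the definition of $\hat\jmath(i)$,
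$$|Z_{ih}-X_{ih}|\le|M_{\hat\jmath(i)}(i)-M_N(i)|+|M_N(i)-X_{ih}|\le2^{N+1}\sqrt h.$$
All moments of $2^N1_G$ are bounded. For $ih\le t<(i+1)h$ we have $|X_t-X_{ih}|\le\sqrt h/2+|W_t-W_{ih}|$ on $G$. The result follows. $\square$

## B Proofs of the Results of Section 3

We begin with an elementary fact. Let $\Pi_1,\Pi_2$ be joint laws of a pair $(a,z)$, with conditional laws $\pi_1(\cdot\mid z)$ and $\pi_2(\cdot\mid z)$. Then
$$E_{\Pi_1}\|\pi_1(\cdot\mid z)-\pi_2(\cdot\mid z)\|\le2\|\Pi_1-\Pi_2\|. \tag{4}$$
Indeed, the left side is the distance from $\Pi_1$ to the law formed from its $z$-marginal and the kernel $\pi_2$. That law is within $\|\Pi_1-\Pi_2\|$ of $\Pi_2$.

### B.1 Proof of Theorem 3.1

Let $B$ be a bound for $|a|$. We assume $h\le1/16$ and $B^2\le\kappa$, and keep track of $B$. Then $B\le1/(2\sqrt h)$, so the event $G$ of Lemma 2.2 is certain.

**Step 1: removing the outliers.** Let $\widetilde X$ solve (2) with $X$ in place of $Z$. Given $(X,Y,\xi)$, the equations for $\widehat X$ and $\widetilde X$ have drifts that differ by the deterministic function $\kappa(Z_t-X_t)$. Also, $\widetilde W$ is independent of the conditioning variables. Thus, however $Y$ depends on $X$,
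$$\mathrm{KL}\big(\mathcal L(\xi,X,\widehat X),\mathcal L(\xi,X,\widetilde X)\big)\le\frac{\kappa^2}2E\int_0^T|Z_t-X_t|^2dt\le CT\kappa^2h. \tag{5}$$

**Step 2: zero drift.** Let $\mathbb P$ be the law of $(\xi,X,\widetilde X)$ when $a=0$. Put $U=X+\xi-\widetilde X$. Then
$$dU=-\kappa U\,dt+dW-d\widetilde W,\qquad U_0=\xi,\qquad \widetilde X_t=\kappa\int_0^tU_r\,dr+\widetilde W_t. \tag{6}$$
The coordinates are independent, so consider one of them. The process $U$ is stationary with variance $1/\kappa$. The function $f(t)=EU_t\widetilde X_t$ satisfies $f(0)=0$ and
$$f'=-\kappa f+\kappa EU_t^2-1=-\kappa f.$$
Hence $f=0$, and $EU_t\widetilde X_r=e^{-\kappa(t-r)}f(r)=0$ for $r\le t$. So the centred Gaussian process $\widetilde X$ has uncorrelated increments. Moreover $\frac d{dt}E\widetilde X_t^2=2\kappa f+1=1$. Therefore **the process $\widetilde X$ defined by (6) is a standard Brownian motion.**

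**Step 3: moving the likelihood from $X$ to $\widetilde X$.** Define
$$\mathbb P_a=\Lambda_a(X)\,\mathbb P,\qquad \mathbb P_a^*=\Lambda_a(\widetilde X)\,\mathbb P.$$
The first is the actual law of $(\xi,X,\widetilde X)$ under the drift $a$. By Step 2, the second is a probability measure under which $\widetilde X$ has law $P_a$. We claim that
$$\|\mathbb P_a-\mathbb P_a^*\|^2\le C\,(T\kappa^{-s}+B^2/\kappa). \tag{7}$$

Let $\bar a$ be the convolution of $a$ with $N(0,\kappa^{-1}I_d)$. It is Lipschitz, is bounded by $B$, has Hölder constant $L$, and satisfies $|\bar a-a|\le C\kappa^{-s/2}$. Put
$$u_t=\bar a(\widetilde X_t),\qquad \mathbb Q=\exp\Big\{\int_0^Tu_t\cdot dX_t-\frac12\int_0^T|u_t|^2dt\Big\}\,\mathbb P.$$
We compare $\mathbb Q$ with each of $\mathbb P_a$ and $\mathbb P_a^*$.

Under $\mathbb P_a$, the process $U_t$ is the sum of a stationary process as in (6) and $\int_0^te^{-\kappa(t-r)}a(X_r)\,dr$. Hence
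$$E|X_t-\widetilde X_t|^2\le C(\kappa^{-1}+B^2\kappa^{-2})\le C\kappa^{-1},$$
and so
$$\mathrm{KL}(\mathbb P_a,\mathbb Q)=\frac12E_{\mathbb P_a}\int_0^T|a(X_t)-\bar a(\widetilde X_t)|^2dt\le CT\kappa^{-s}. \tag{8}$$

Under $\mathbb Q$, the processes $W^{\mathbb Q}=X-\int u\,dt$ and $\widetilde W$ are independent Brownian motions, independent of $\xi$. Define $v$ by
$$\dot v_t=\kappa(u_t-v_t),\qquad v_0=0,$$
so that $|v_t|\le B$. The process $U^\circ=U-v/\kappa$ satisfies
$$dU^\circ=-\kappa U^\circ dt+dW^{\mathbb Q}-d\widetilde W,\qquad U^\circ_0=\xi.$$
By Step 2, the process
$$W^*_t:=\widetilde X_t-\int_0^tv_r\,dr=\kappa\int_0^tU_r^\circ\,dr+\widetilde W_t$$
is a Brownian motion in its own filtration.

The pair $(\widetilde X,v)$ solves the Lipschitz system $d\widetilde X=v\,dt+dW^*$, $dv=\kappa\{\bar a(\widetilde X)-v\}dt$. It is therefore adapted to the filtration of $W^*$, and $E_{\mathbb Q}\int a(\widetilde X)\cdot dW^*=0$. Taking the expectation of $\log(d\mathbb Q/d\mathbb P_a^*)$ gives
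$$\mathrm{KL}(\mathbb Q,\mathbb P_a^*)=\frac12E_{\mathbb Q}\int_0^T\big\{|u_t|^2-|v_t|^2+|v_t-a(\widetilde X_t)|^2\big\}dt.$$
The first two terms are individually large, but
$$|u|^2-|v|^2=|u-v|^2+2v\cdot(u-v)=|u-v|^2+\kappa^{-1}\frac d{dt}|v|^2.$$
It follows that
$$\mathrm{KL}(\mathbb Q,\mathbb P_a^*)\le C\Big\{\frac{B^2}\kappa+T\kappa^{-s}+\int_0^TE_{\mathbb Q}|u_t-v_t|^2dt\Big\}. \tag{9}$$

To bound the last integral, write
$$u_t-v_t=e^{-\kappa t}u_t+\int_0^t\kappa e^{-\kappa(t-r)}(u_t-u_r)\,dr.$$
Since $\widetilde X=W^*+\int v\,dt$, we have $E_{\mathbb Q}|u_t-u_r|^2\le C\{(t-r)+B^2(t-r)^2\}^s$. Jensen's inequality and $B^2\le\kappa$ then give
$$E_{\mathbb Q}|u_t-v_t|^2\le2B^2e^{-2\kappa t}+C\kappa^{-s}.$$
Together with (8), (9) and Pinsker's inequality, this proves (7).

**Step 4: conclusion.** Take $B=L$. With $\kappa=h^{-1/(s+2)}$ we have $T\kappa^2h=T\kappa^{-s}=\rho_n$, and $1/\kappa\le\rho_n$. Part (a) follows from (5) and (7).

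For (b), consider the joint laws $\pi(da)\mathbb P_a$ and $\pi(da)\mathbb P_a^*$. Their conditional laws of $a$ given $(\xi,X,\widetilde X)$ are $\pi(\cdot\mid X)$ and $\pi(\cdot\mid\widetilde X)$, respectively. By (4) and (7),
$$E\|\pi(\cdot\mid X)-\pi(\cdot\mid\widetilde X)\|\le C\rho_n^{1/2}.$$
The integrand is at most one. So, by (5), replacing $\widetilde X$ by $\widehat X$ changes the expectation by at most $C\rho_n^{1/2}$. $\square$

For Remark 3.1, project $a$ onto the ball of radius $B$. This preserves the Hölder constant. It changes the law of $X$ by at most the probability displayed in the remark. Apply (5) and (7) to the projected drift, using the same conditional law of $(J,Y)$ given $X$.

### B.2 A masking lemma

The next lemma shows that outliers at a fraction $\varepsilon$ of the times can imitate a small shift of every second observation. Let $J_i'$ be Bernoulli$(\varepsilon/2)$ and let $\zeta_i$ be standard Cauchy, all independent of each other and of everything else. Put $S_i=J_i'\sqrt h\,\zeta_i$.

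**Lemma B.1.** *There is an absolute constant $c_0>0$ with the following property. Let $x=(x_1,\dots,x_n)$ be a random vector and let $O\subset\{1,\dots,n\}$. Suppose that, given $x_{O^c}$, the variables $x_i$, $i\in O$, are independent normals with variances in $[h/4,h]$. For $i\in O$, let $e_i$ be a function of $x_{O^c}$ and $(x_j)_{j<i}$ with $|e_i|\le c_0\varepsilon\sqrt h$. For $i\notin O$, put $e_i=0$. Then $Y=x+e+S$ is an $\varepsilon$-contamination of a vector $x^*$ that has the law of $x$.*

*Proof.* Go through $i\in O$ in increasing order. Condition on $x_{O^c}$ and on all variables attached to the earlier indices of $O$. Then $x_i$ has a normal density $\varphi_i$ that depends only on $x_{O^c}$, and $e_i$ is fixed.

After standardizing by the mean and variance of $\varphi_i$, the conditional density of $Y_i$ is
$$(1-\varepsilon/2)\,\varphi(z-\gamma)+(\varepsilon/2)\,\chi(z-\gamma),\qquad|\gamma|\le2c_0\varepsilon.$$
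Here $\varphi$ is the standard normal density, and $\chi$ is its convolution with a Cauchy density of scale in $[1,2]$. For $|\gamma|\le1$,
$$\chi(z-\gamma)\ge\frac c{1+z^2},\qquad|\varphi(z-\gamma)-\varphi(z)|\le\frac{C|\gamma|}{1+z^2}.$$
So for small $c_0$, the conditional density $p_i$ of $Y_i$ satisfies $p_i\ge(1-\varepsilon)\varphi_i$.

Given $Y_i$, set $J_i=0$ and $x_i^*=Y_i$ with probability $(1-\varepsilon)\varphi_i(Y_i)/p_i(Y_i)$. Otherwise set $J_i=1$ and draw $x_i^*$ afresh from $\varphi_i$. The conditional law of $(J_i,x_i^*)$ is then Bernoulli$(\varepsilon)\otimes\varphi_i$. It does not depend on the earlier variables, so these pairs are independent given $x_{O^c}$.

For $i\notin O$, put $x_i^*=x_i$, and enlarge $J_i'$ to a Bernoulli$(\varepsilon)$ flag $J_i$ by independent randomization. Now $x^*$ has the law of $x$, the flags are independent of each other and of $x^*$, and $Y_i=x_i^*$ whenever $J_i=0$. $\square$

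If $x$ is the sample of a process, we complete $x^*$ to a path using the conditional law of the path given its sample. This keeps the path independent of the flags.

### B.3 Proof of Theorem 3.3

We may take $d=1$, since further coordinates can be independent Brownian motions that are left unchanged. Let $\rho_n\ge\rho_*>0$ for large $n$. Fix $\theta\in(0,1)$ and $I>0$ with
$$\theta\le2c_0\varepsilon/L,\qquad I\le(L/2)^2\theta^{2s}\rho_*. \tag{10}$$
Put
$$w=\theta h^{1/(2s+4)},\qquad\tau=w^2/\theta,\qquad\lambda=(I/T)^{1/2},\qquad a(x)=\lambda\sin(x/w).$$
By (10), $\lambda\le Lw^s/2$, so $a\in\mathcal A_s(L)$. Also
$$\lambda\tau\le(L/2)\theta^{s+1}\sqrt h\le c_0\varepsilon\sqrt h. \tag{11}$$
Note that $h/w^2\to0$ and $\lambda w\to0$.

**Step 1: the clean records differ.** Itô's formula gives $E\{\int_0^T\cos(2W_t/w)dt\}^2\le CTw^2$. Hence $\int_0^Ta(W_t)^2dt\to I/2$ in probability. By the martingale central limit theorem, $\log\Lambda_a$ converges in law under $P_0$ to $N(-I/4,I/2)$. Therefore
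$$\|P_0-P_a\|=E_0(1-\Lambda_a)_+\longrightarrow2\Phi\big(\sqrt{I/8}\big)-1. \tag{12}$$

**Step 2: a bounded displacement produces almost the drift $a$.** Let $[t]$ be the largest odd multiple of $h$ not exceeding $t$, with $[t]=0$ for $t<h$. For a path $y$, put
$$D_t(y)=\int_0^te^{-(t-r)/\tau}a(y_{[r]})\,dr.$$
Then $|D_t|\le\lambda\tau$, and $D_{ih}(y)$ depends only on the values of $y$ at odd indices before $i$. Define two processes recursively by
$$X'_t=W_t+D_t(X'),\qquad X''_t=W_t+\int_0^ta(X''_{[r]})\,dr.$$
The drift of $X'$ is $a(X'_{[t]})-D_t(X')/\tau$, which is at most $2\lambda$ in absolute value. For $y=X'$ and for $y=X''$,
$$E|a(y_t)-a(y_{[t]})|^2\le C\lambda^2h/w^2. \tag{13}$$
In particular,
$$\mathrm{KL}(\mathcal L(X''),P_a)\le CIh/w^2\longrightarrow0. \tag{14}$$

Let $g=-2w^2a$. Then $g''/2=a$, $|g|\le2\lambda w^2$ and $|g'|\le2\lambda w$. Itô's formula for $e^{r/\tau}g(X'_r)$ gives
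$$\Big\|\int_0^te^{-(t-r)/\tau}a(X'_r)\,dr\Big\|_{L^2}\le C\big(\lambda w^2+\lambda^2w\tau+\lambda w\sqrt\tau\big).$$
The three terms bound, respectively, the terms containing $g$, the drift integral of $g'$, and the stochastic integral. Combining this with (13) and $w^2/\tau=\theta$, we get
$$E|D_t(X')/\tau|^2\le C\lambda^2(\theta+\lambda^2w^2+h/w^2).$$
Hence, with an absolute constant $C$,
$$\limsup_n\mathrm{KL}(\mathcal L(X'),\mathcal L(X''))\le CI\theta. \tag{15}$$

**Step 3: concealing the displacement.** For a path $y$, define a vector $H(y)$ by
$$H_i(y)=y_{ih}\quad(i\text{ odd}),\qquad H_i(y)=y_{ih}-D_{ih}(y)\quad(i\text{ even}).$$

The vector $H(X')$ equals $W_{ih}$ at even $i$ and $W_{ih}+D_{ih}(X')$ at odd $i$. Each shift is a function of earlier sample values of $W$. Given the even-indexed values of $W$, the odd-indexed values are independent normals with variance $h/2$, or $h$ at the last index. By (11) and Lemma B.1, $H(X')+S$ is an $\varepsilon$-contamination of $P_0$. Call it $Y^0$.

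The drift of $X''$ is constant between consecutive odd indices. So, given the odd-indexed values of $X''$, its even-indexed values are independent normals with variance $h/2$, or $h$ at the last index. The vector $H(X'')$ shifts them by functions of the odd-indexed values. By Lemma B.1, $H(X'')+S$ is an $\varepsilon$-contamination of a copy of $X''$.

Consider the conditional law of the flags and outputs given the sample in this last contamination. For Lebesgue-almost every sample, it has independent Bernoulli$(\varepsilon)$ flags and preserves the unflagged values. Applying it to a sample from $P_a$ therefore gives an $\varepsilon$-contamination $Y^1$ of $P_a$. Its law is within $\|\mathcal L(X'')-P_a\|$ of the law of $H(X'')+S$. By (14), (15) and Pinsker's inequality,
$$\limsup_n\|\mathcal L(Y^0)-\mathcal L(Y^1)\|\le C\sqrt{I\theta}. \tag{16}$$

**Step 4: choice of constants.** For $I\le1$, the limit in (12) is at least $c\sqrt I$. Choose $\theta$ small enough that $C\sqrt\theta<c$, and then choose $I\le1$ satisfying (10). This proves the first assertion.

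If $\rho_n\to\infty$, then $\rho_*$ can be taken arbitrarily large. So every fixed $I$ and every sufficiently small fixed $\theta$ are admissible. Let $I\to\infty$ and $\theta=I^{-2}$ along a sufficiently slow diagonal sequence. Then (12) tends to $1$ and (16) tends to $0$.

Finally, the likelihood ratio of $\mathcal L(X'')$ to $P_0$ depends only on the sample. By (14), the distance between the clean samples has the same limit as in (12). $\square$

### B.4 Proof of Theorem 3.4

If $\rho_n\to0$, both $\delta_n$ and $R_n$ tend to zero by Theorem 3.1. Otherwise pass to a subsequence with $\liminf\rho_n>0$. Take $a_n,Y^0,Y^1$ from Theorem 3.3, and write
$$t_n=\|P_0-P_{a_n}\|,\qquad t_n'=\|\mathcal L(Y^0)-\mathcal L(Y^1)\|.$$
Markov kernels contract total variation, so $\delta_n\ge(t_n-t_n')/2$. This stays away from zero.

For $R_n$, take the uniform prior on $\{0,a_n\}$. Let $p$ and $\hat p$ be the probabilities given to $a_n$ by the oracle posterior and by $\widehat\Pi$. For $\eta>0$, let $f(p)$ be $(p-\tfrac12)/\eta$ truncated to $[-1,1]$. Write $E_0,E_1$ for expectations under the two drifts and $E$ for their average. Since $E|2p-1|=t_n$,
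$$E_1f(p)-E_0f(p)=2E\{(2p-1)f(p)\}\ge2t_n-4\eta.$$
On the other hand, $E_1f(\hat p)-E_0f(\hat p)\le2t_n'$. The function $f$ is $\eta^{-1}$-Lipschitz, so
$$E|\hat p-p|\ge\eta\,(t_n-t_n'-2\eta).$$
Taking $\eta=(t_n-t_n')/4$ gives $R_n\ge(t_n-t_n')^2/8$. $\square$

## C Proofs of the Results of Section 4

### C.1 Proof of Theorem 4.1

The smoothing kernel is symmetric and $s\le2$. So, uniformly over $\mathcal A_s(L)$,
$$|\bar a|\le L,\qquad|\bar a-a|\le Cw^s,\qquad|V_{\bar a}'|\le Cw^{s-2}.$$
Hence, simultaneously for all $a$ in the class,
$$|q(\bar a)-\log\Lambda_{\bar a}(X)|\le\Gamma:=L|Z_T-X_T|+Cw^{s-2}\int_0^T|Z_t-X_t|\,dt.$$
By Lemma 2.2, $E\Gamma\le C(\sqrt h+Tw^{s-2}\sqrt h)\le C\rho_n$.

Let $\bar\pi(da\mid X)\propto\Lambda_{\bar a}(X)\pi(da)$. The last display gives $\|\widehat\Pi-\bar\pi(\cdot\mid X)\|\le1-e^{-2\Gamma}\le2\Gamma$.

Next, $\|P_a-P_{\bar a}\|^2\le CTw^{2s}=C\rho_n$. Applying (4) to the joint laws $\pi(da)P_a$ and $\pi(da)P_{\bar a}$ gives $E\|\bar\pi(\cdot\mid X)-\pi(\cdot\mid X)\|\le C\rho_n^{1/2}$. This proves the bound, which is trivial when $\rho_n>1$.

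Necessity follows from Theorem 3.3 and the argument for $R_n$ in Section B.4. $\square$

### C.2 Proof of Theorem 4.2

Put $u=\sqrt T(\mu-\mu_0)$. Write $a(x,\mu)-a(x,\mu_0)=(\mu-\mu_0)^\top\psi(x,\mu)$, where $\psi$ is the average of $\nabla_\mu a$ along the segment from $\mu_0$ to $\mu$. The oracle log-likelihood ratio is
$$\ell(u)=u^\top T^{-1/2}\!\int_0^T\psi(X_t,\mu)\,dW_t-\frac12u^\top\Big\{\frac1T\int_0^T\psi\psi^\top(X_t,\mu)\,dt\Big\}u.$$

By (P1), $\psi$ is Lipschitz in $\mu$ with a polynomially growing constant. The Burkholder–Davis–Gundy inequality and Kolmogorov's continuity criterion show that the normalized stochastic integral is $O_P(1)$ uniformly in $\mu$. The ergodic theorem, equicontinuity and compactness show that the matrix in braces converges uniformly to $\int\psi\psi^\top d\nu$. By (P3), with probability tending to one and for all $\mu\in\Theta$,
$$-C|u|^2-O_P(1)|u|\le\ell(u)\le O_P(1)|u|-c|u|^2. \tag{17}$$

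By (P1) and (P2), the supremum of $|a(X_t,\mu_0)|$ over any unit time interval has uniformly bounded moments of all orders. So $P(G^c)\le C_qTh^{q/2}\to0$ for large $q$.

Differentiate (3) in $\mu$ and apply the mean value theorem in $x$. Lemma 2.2 and the polynomial bounds give
$$\sup_\mu\big|\nabla_\mu\{q(a(\cdot,\mu))-\log\Lambda_{a(\cdot,\mu)}(X)\}\big|=O_P(T\sqrt h).$$
Thus the pseudo-log-likelihood ratio $\hat\ell$ satisfies
$$|\hat\ell(u)-\ell(u)|\le O_P\big(\sqrt{Th}\big)\,|u|. \tag{18}$$

**(a)** By (17) and (18), $\hat\ell$ obeys (17) with $O_P(1)$ replaced by some $\gamma_n=O_P(1+\sqrt{Th})$, and we may take $\gamma_n\ge1$. Integrating over $|u|\le1/\gamma_n$ bounds the normalizing constant in the $u$-scale below by $c'\gamma_n^{-p}$.

For $|u|\ge2\gamma_n/c$ we have $\hat\ell(u)\le-c|u|^2/2$. So, for $t\ge2\gamma_n/c$,
$$\widehat\Pi(|u|>t)\le C\gamma_n^p\,e^{-ct^2/4}\le C'e^{-ct^2/8}.$$
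Putting $t=r\sqrt T$ proves (a).

**(b)** Here $Th\to0$. The preceding argument shows that both posteriors are tight in the $u$-scale, in probability. By (18), their unnormalized log densities differ by $o_P(1)$ uniformly on bounded sets. Hence their total variation distance tends to zero in probability.

**(c)** With a common Brownian motion, the solutions satisfy $X^{\mu+\delta}_t=X^\mu_t+\delta(1-e^{-t})$. Let $H$ equal $X^\mu_{ih}$ at even indices and $X_{ih}^{\mu+\delta}$ at odd indices.

Both processes are Gaussian and Markov. The conditional variance of a sample value given the others is $\tanh(h)/2$, or $(1-e^{-2h})/2$ at the last index. Both values lie in $[h/4,h]$ for $h\le1$. If $|\delta|\le c_0\varepsilon\sqrt h$, Lemma B.1 shows that the law of $H+S$ is that of an $\varepsilon$-contamination of each process.

Huber's two-point argument now bounds the minimax error below by a multiple of $\varepsilon\sqrt h$. The rate $T^{-1/2}$ is already a lower bound for the clean record, whose likelihood is that of one observation $\mu+W_T/T\sim N(\mu,1/T)$.

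If $nh^2\not\to0$, then along a subsequence we may take $\delta=\beta T^{-1/2}$ with a fixed $\beta>0$. Suppose some procedure satisfied (b) under both $\mu_0$ and $\mu_0+\delta$. The oracle posterior is asymptotically $N(\mu+W_T/T,1/T)$. So the median $\tilde\mu$ of the procedure would satisfy $\sqrt T(\tilde\mu-\mu_0)\Rightarrow N(0,1)$ in the first case, and $\sqrt T(\tilde\mu-\mu_0)\Rightarrow N(\beta,1)$ in the second. This is impossible, because the data have the same law in both cases. $\square$
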